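\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\F{\mathcal F}
\def\T{\mathcal T}
\def\B{\mathcal B}
\def\cE{\mathcal E}
\def\1{\mathbf 1}
\def\dd{\mathsf d}
\def\eps{\varepsilon}

\begin{document}

\title{Scalar BSDEs with jumps, delayed controls and bounded data:
existence and robust optimal stopping without smallness conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scalar backward stochastic differential equations with jumps and bounded data whose generator is a Lipschitz function of the past of the controls $(Z,U)$, does not depend on $Y$, and satisfies Royer's one-sided condition in $U$. We prove that a solution exists for every horizon, every Lipschitz constant and every delay measure. It is the limit of every minimizing sequence of supersolutions, and it exists even when no square integrable solution does. Its initial value defines a monotone risk measure, for which the robust optimal stopping game has a value. If the contribution of the strict past to the generator is bounded, it is the unique square integrable solution. If moreover the obstacle is left upper semicontinuous along stopping times, the reflected equation is well posed and yields a saddle point. For bounded generators in a Brownian filtration, we show that well-posedness persists beyond the Lipschitz class, up to an exact multiple of the modulus $r\sqrt{2\log\log(1/r)}$.
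\end{abstract}

\noindent\textbf{MSC}: Primary: 60H10, 60G40; Secondary: 60G44, 91G70.\\
\textbf{Keywords}: Backward stochastic differential equations; Delayed generators; Jumps; Supersolutions; Weak Harnack inequality; Risk measures; Robust optimal stopping.

\section{Introduction}

Risk measures were axiomatized by Artzner et al.\ \cite{ADEH}, and backward stochastic differential equations (BSDEs) have become a standard way to produce them in continuous time, see \cite{RG}. For equations with jumps, Quenez and Sulem \cite{QS2} solved the associated optimal stopping problem, with and without ambiguity, by means of the reflected BSDEs of El Karoui et al.\ \cite{EKPPQ}. Their theory rests on two facts: the equation is solvable on any horizon, and its solutions can be compared.

Delong and Imkeller \cite{DI1,DI2} allowed the generator to depend on the past of the solution. This models, for instance, an aversion to the volatility already experienced \cite{De}. They showed that both facts may then fail, and they obtained existence and uniqueness when the horizon $T$ and the Lipschitz constant $K$ satisfy $9TKe\max(1,T)<1$. Smallness of $T$, of $K$ or of the delay has remained the usual hypothesis, see \cite{dRRZ,ZR,LT,DGMZ,AM}. Even for generators independent of $Y$, the global results of \cite{DI1} need either a short delay or the additive form $\int f_0(t+v,Z(t+v))\alpha(dv)$, which Fubini's theorem reduces to an equation without delay. Cheridito and Nam \cite{CN} extended the additive case to jumps, and treated other cases under structural or compactness assumptions. Tuo and Aman \cite{TA} raised the robust optimal stopping problem for risk measures with jumps and delay. Their approach requires a smallness condition and is confined to an initial random interval, introduced to make up for the lack of comparison.

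The aim of this paper is to remove the smallness condition for the equation that defines the risk measure in the introduction of \cite{TA}, namely
\begin{equation}\label{bsde}
Y(t)=\xi+\int_t^Tf(s,Z_s,U_s)\,ds-\int_t^TZ(s)\,dW(s)-\int_t^T\!\!\int_EU(s,e)\,\tilde N(ds,de),
\end{equation}
where $(Z_s,U_s)=(Z(s+v),U(s+v))_{-T\le v\le0}$. Throughout, $Y$ is scalar, and $\xi$, $f(\cdot,0,0)$ and the obstacle are bounded. Except in item 3 below, $f$ is Lipschitz and satisfies the delayed form of Royer's condition \cite{Ro} on the jumps. No convexity is assumed. We prove the following.
\begin{enumerate}
\item For every $T$, every $K$ and every delay measure, \eqref{bsde} has a canonical solution, whose initial value is monotone in $\xi$ and in $f$ (Theorem \ref{main}). This cannot be obtained within the $L^2$ theory, since there are linear equations in our class with no square integrable solution (Example \ref{ex}).
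\item If the contribution of the strict past to $f$ is bounded, this solution is the only square integrable one. The reflected equation is then well posed for obstacles that are left upper semicontinuous along stopping times (Theorem \ref{refl}).
\item In a Brownian filtration, consider the bounded generators whose modulus of continuity in $L^2([-T,0])$ is $c\,r\sqrt{2\log\log(1/r)}$ near $0$. All the corresponding equations are well posed if and only if $cT\le1$ (Theorem \ref{lil}).
\item The robust optimal stopping game has a value for every $T$ and $K$, and it has a saddle point under the hypotheses of item 2 (Theorems \ref{game} and \ref{saddle}).
\end{enumerate}
General dependence on the past of $Y$ has to be excluded, by Example 1 of \cite{DI1}.

We use no fixed point theorem. Instead we show that two nearly minimal supersolutions are close. If the first gets far ahead of the second, it can switch to the control of the second, pay for the difference of their memories, and keep a surplus. A weak Harnack inequality turns this surplus into a smaller initial value. Near minimality therefore confines the difference of the two martingales to a region of parabolic shape, and a martingale cannot stay long in such a region.

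Several ingredients have classical sources. Minimal supersolutions without delay, and their pasting, were studied in \cite{DHK,HKM}; see also the stochastic Perron method of \cite{BS}. The exponential transform comes from quadratic BSDEs \cite{Ko}, the proof of our Harnack inequality adapts a stopping argument from the theory of martingale weights \cite{Ka}, and square root boundaries for Brownian motion were analysed in \cite{Sh,Da}. The overall scheme is modelled on the Krylov--Safonov and Lin estimates \cite{KS,Lin} for elliptic equations with measurable coefficients. No result of \cite{TA} is used.

Section 2 contains the assumptions and the main theorem, and Section 3 three martingale inequalities. Existence, comparison and the limits of uniqueness are treated in Section 4, reflected equations in Section 5, and robust optimal stopping in Section 6.

\section{Formulation of the problem}

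Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion and $N$ an independent Poisson random measure on $[0,T]\times E$, where $E$ is a Borel subset of a Euclidean space. The compensator of $N$ is $\nu(dt,de)=dt\,m(de)$, with $m$ $\sigma$-finite and possibly zero, and $\tilde N=N-\nu$. We use the augmented natural filtration $(\F_t)$, in which every local martingale is a stochastic integral with respect to $(W,\tilde N)$. Let $\T$ be the set of stopping times with values in $[0,T]$. The letter $C$ denotes constants that may change from line to line, and rcll means right continuous with left limits.

\subsection{BSDEs with jumps and delayed generator}

Let $\mathbb H=\R^d\times L^2(m)$. The norms of $\R^d$, $L^2(m)$ and $\mathbb H$ are all written $|\cdot|$. We use the following notation.
\begin{itemize}
\item A \emph{control} is a predictable $\mathbb H$-valued process $H=(Z,U)$ with $\|H\|_T<\infty$ a.s., where $\|H\|_t^2=\int_0^t|H(s)|^2ds$. We set $H(t)=0$ for $t<0$ and $H_t=(H(t+v))_{-T\le v\le0}$.
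\item $M^H(t)=\int_0^tZ\,dW+\int_0^t\int_EU\,d\tilde N$.
\item $\B$ is the vector space of controls for which $\|H\|_T$ and $\sup_t|M^H(t)|$ are essentially bounded. It is stable under multiplication by $\1_A\1_{(\sigma,T]}$ for $\sigma\in\T$ and $A\in\F_\sigma$.
\end{itemize}
Fix a probability measure $\alpha$ on $[-T,0]$, constants $K>0$ and $\gamma\in(0,1)$, and a bounded nonnegative function $\varphi\in L^2(m)$. For $u\in L^2(m)$ put
\[
g(u)=\int_E\big(\varphi\,u^++(\varphi\wedge\gamma)\,u^-\big)\,dm .
\]
A generator is a map $f:\Omega\times[0,T]\times L^2(\alpha;\mathbb H)\to\R$ that is measurable for the product of the progressive and Borel $\sigma$-fields. Our hypotheses are the following.
\begin{description}
\item[(A1)] $f(\cdot,0)$ is bounded.
\item[(A2)] For all $(\omega,t)$, $h=(z,u)$ and $h'=(z',u')$,
\[
f(t,h)-f(t,h')\le\Big(K\int|z(v)-z'(v)|^2\alpha(dv)\Big)^{1/2}+\int g\big(u(v)-u'(v)\big)\,\alpha(dv).
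\]
\end{description}
In $z$, this is the Lipschitz condition of \cite{DI1}. In $u$, it follows from assumption (A4) of \cite{TA} when the lower bound $-1$ on the kernel is replaced by $-\gamma$, as in \cite{Ro}. The next hypothesis, which implies (A1), is used only where stated.
\begin{description}
\item[(A3)] $f(t,h\1_{[-T,0)})$ is bounded, uniformly in $(\omega,t,h)$.
\end{description}
It holds for the sum of an undelayed generator satisfying (A1) and a bounded delayed one. It does not restrict $K$.

Set $\kappa=\sqrt{KT}$ and $K'=2K+2|\varphi|^2$. For a control $H$ and $y\in\R$ put
\begin{gather*}
F^H(t)=\int_0^tf(s,H_s)\,ds,\qquad Y^{y,H}=y-F^H+M^H,\\
D^H(t)=\kappa\|Z\|_t+\int_0^tg(U(s))\,ds,\qquad
\Gamma^H(t)=\kappa\|Z\|_t+\int_0^t\!\!\int_E\varphi(e)|U(s,e)|\,d\nu .
\end{gather*}
The map $H\mapsto D^H$ is sublinear, and $0\le D^{\pm H}\le\Gamma^H$. By (A2), the Cauchy--Schwarz inequality and Fubini's theorem,
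\begin{align}
\int_0^t\big(f(s,H_s)-f(s,H'_s)\big)^+ds&\le D^{H-H'}(t),\label{lip}\\
\int_0^t\big|f(s,H_s)-f(s,H'_s)\big|^2ds&\le K'\|H-H'\|_t^2.\label{lip2}
\end{align}
In particular,
\begin{equation}\label{pert}
Y^{y+y',H+H'}\ge Y^{y,H}+y'+M^{H'}-D^{H'}.
\end{equation}

\begin{definition}
Let $\xi\in L^\infty(\F_T)$.
\begin{enumerate}
\item[(i)] A \emph{solution} of \eqref{bsde} is a pair $(Y,H)$ with $Y=Y^{y,H}$ for some $y\in\R$ and $Y(T)=\xi$. It is \emph{bounded} if $Y$ is bounded, and \emph{square integrable} if $\E\|H\|_T^2<\infty$.
\item[(ii)] A control $H$, or a solution with this control, is \emph{tame} if for some constant $C$ we have $M^H\le C+D^H$ and $-M^H\le C+D^{-H}$ on $[0,T]$.
\item[(iii)] A \emph{supersolution} is a pair $(y,H)\in\R\times\B$ with $Y^{y,H}(T)\ge\xi$. We denote by $\cE^f(\xi)$ the infimum of $y$ over all supersolutions.
\end{enumerate}
\end{definition}

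By (A1) and \eqref{lip}, every bounded solution is tame.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A2)}, with arbitrary $T$, $K$ and $\alpha$, and let $\xi\in L^\infty(\F_T)$.
\begin{enumerate}
\item[(i)] Equation \eqref{bsde} has a tame solution $(Y,H)$ with $Y(0)=\cE^f(\xi)$ such that, for every sequence of supersolutions $(y_n,H^n)$ with $y_n\to\cE^f(\xi)$,
\begin{equation}\label{conv}
\sup_{t\le T}|Y^{y_n,H^n}(t)-Y(t)|+\Gamma^{H^n-H}(T)\longrightarrow0\quad\text{in probability}.
\end{equation}
We call it the \emph{principal solution}. No tame solution has a larger initial value.
\item[(ii)] If there are $c<1$ and $C$ such that $|F^{H'}(T)|\le C+c\|H'\|_T$ for all controls $H'$, then every tame solution is square integrable.
\item[(iii)] Under {\rm(A3)}, the principal solution is bounded and square integrable. It is the only tame solution and the only square integrable solution.
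\end{enumerate}
\end{theorem}

The smallness condition of \cite{DI1,DI2} implies the hypothesis of (ii). In that regime the principal solution is therefore the solution constructed there.

\subsection{Properties of the induced risk measure}

For $\tau\in\T$ and $\xi\in L^\infty(\F_\tau)$, write $\cE^f_\tau(\xi)$ for the value associated with the generator $f\1_{[0,\tau]}$. The risk of the position $\xi$ is $-\cE^f_\tau(\xi)$. Directly from the definition, $\cE^f_\tau(\xi)$ is nondecreasing in $\xi$ and in $f$, and $\cE^f_\tau(\xi+c)=\cE^f_\tau(\xi)+c$ for $c\in\R$. Thus principal solutions define a monetary risk measure.

Under (A3), this risk measure is convex when $f$ is concave. Indeed, $\check f(t,h)=-f(t,-h)$ satisfies (A2)--(A3), uniqueness gives $-\cE^f_\tau(\xi)=\cE^{\check f}_\tau(-\xi)$, and convex combinations of supersolutions are supersolutions for the convex generator $\check f$.

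\section{Three martingale inequalities}

Put $c_0=\kappa^2/2+T|\varphi|^2$ and
\[
I^H(t)=\tfrac12\|Z\|_t^2+\int_0^t\!\!\int_E(e^U-1-U)\,d\nu .
\]
For $\vartheta>-1$ and $x\in\R$ we have $\vartheta x-(e^x-1-x)\le(1+\vartheta)\log(1+\vartheta)-\vartheta\le\vartheta^2$. Hence
\begin{equation}\label{ent}
D^H\le c_0+I^H\qquad\text{for every control }H.
\end{equation}
Our first inequality is a maximum principle.

\begin{lemma}\label{max}
Let $\sigma\le\tau$ belong to $\T$, let $H$ be a control vanishing on $[0,\sigma]$, let $x$ and $x'$ be finite $\F_\sigma$-measurable variables, and let $\zeta\in L^\infty(\F_\tau)$. Suppose that $M^H\le x'+D^H$ on $[\sigma,\tau]$ and that $x+M^H(\tau)\le\zeta+D^H(\tau)$. Then
\[
x\le\lambda^{-1}\big(c_0+\log\E[e^{\lambda\zeta}\mid\F_\sigma]\big)\qquad\text{for all }\lambda>0.
\]
In particular $x\le0$ if $\zeta\le0$.
\end{lemma}

\begin{proof}
We may take $H=0$ after $\tau$. On $(\sigma,\tau]$ the jumps of $M^H$ are at most $x'+D^H-M^H_-$. This process is predictable, so it also bounds $U$ from above, $\P\otimes\nu$-a.e. Therefore $I^{\lambda H}(T)<\infty$. By It\^o's formula, $L=\exp(\lambda M^H-I^{\lambda H})$ is a local martingale with $L(\sigma)=1$. Applying \eqref{ent} to $\lambda H$, we get $L\le e^{\lambda x'+c_0}$ on $[\sigma,\tau]$ and $L(\tau)\le e^{\lambda(\zeta-x)+c_0}$. The first bound gives $\E[L(\tau)\mid\F_\sigma]=1$, and the second gives the claim.
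\end{proof}

The second is a weak Harnack inequality: a gain on a set of probability $\pi$ can be exchanged for a definite amount at time $0$, however large $\kappa$ is.

\begin{lemma}\label{harnack}
For every $\pi\in(0,1)$ there is $\eps(\pi)\in(0,1)$ with the following property. For every $A\in\F_T$ with $\P(A)\ge\pi$ there is $H\in\B$ such that
\[
-\eps(\pi)+M^H(t)-D^H(t)\ge-\P(A\mid\F_t),\qquad0\le t\le T.
\]
\end{lemma}

\begin{proof}
For $\zeta\in L^\infty(\F_T)$, let $\mathcal U(\zeta)$ be the infimum of the $x\in\R$ such that $x+M^H(T)-D^H(T)\ge\zeta$ for some $H\in\B$. The functional $\mathcal U$ is sublinear, and $\E\zeta\le\mathcal U(\zeta)\le\operatorname{ess\,sup}\zeta$. By the Hahn--Banach theorem there is a linear functional $\Lambda\le\mathcal U$ with $\Lambda(-\1_A)=\mathcal U(-\1_A)$. It is positive, $\Lambda(1)=1$, and
\begin{equation}\label{dual}
\Lambda\big(M^H(T)-D^H(T)\big)\le0,\qquad H\in\B.
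\end{equation}
We bound $\Lambda(\1_A)$ from below.

\emph{Step 1.} We claim that, for $\sigma\in\T$, $B\in\F_\sigma$ and bounded $\zeta$,
\begin{equation}\label{dualent}
\Lambda\Big(\1_B\big(\zeta-c_0-\log\E[e^\zeta\mid\F_\sigma]\big)\Big)\le0.
\end{equation}
The bounded process $V(t)=\log\E[e^\zeta\mid\F_t]$ satisfies $dV=dM^{H'}-dI^{H'}$ for a control $H'$ whose jump component is bounded by $2\|\zeta\|_\infty$. Let $\tau$ be the first time at which $\|H'\1_{(\sigma,T]}\|_t=r$, or $T$ if there is none, and put $H=H'\1_B\1_{(\sigma,\tau]}$. There are $c,C>0$, independent of $r$, with $c\|H\|_t^2\le I^H(t)\le C\|H\|_t^2$ and $D^H(t)\le C\|H\|_t$. Hence $H\in\B$. On $B$,
\[
V(\sigma)+M^H(T)-D^H(T)=V(\tau)+I^H(T)-D^H(T).
\]
If $\tau=T$, the right side is at least $\zeta-c_0$ by \eqref{ent}. Otherwise it is at least $-\|\zeta\|_\infty+cr^2-Cr$, which exceeds $\|\zeta\|_\infty$ for large $r$. So \eqref{dual} gives \eqref{dualent}.

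\emph{Step 2.} Take $\zeta=\lambda\1_G$ with $G\in\F_T$. For $\sigma=0$ we get $\lambda\Lambda(\1_G)\le c_0+\log(1+e^\lambda\P(G))$ for all $\lambda>0$. Thus $\Lambda(\1_G)\to0$ as $\P(G)\to0$, and $\Lambda$ is a probability measure, absolutely continuous with respect to $\P$. Let $L$ be its density process. Then \eqref{dualent} gives
\[
\lambda\,\E[L(T)\1_G\mid\F_\sigma]\le L(\sigma)\big(c_0+\log(1+e^\lambda\P(G\mid\F_\sigma))\big).
\]
Choose $\lambda=2(c_0+1)$, $p=e^{-\lambda}$ and $G=\{L>L(\sigma)/2\text{ on }[\sigma,T]\}$. By optional stopping, $\E[L(T)\1_{G^c}\mid\F_\sigma]\le L(\sigma)/2$, so the left side is at least $(c_0+1)L(\sigma)$. Consequently
\begin{equation}\label{half}
\P\big(L>L(\sigma)/2\text{ on }[\sigma,T]\mid\F_\sigma\big)\ge p\qquad\text{on }\{L(\sigma)>0\}.
\end{equation}

\emph{Step 3.} We show that $L\ge(1-\gamma)L_-$. Let $\ell$ be the integrand of $L$ with respect to $\tilde N$, and let $E_0\subset E$ have finite measure. Let $S$ be the predictable set $\{\ell<-\gamma L_-\}\cap([0,T]\times E_0)$, cut off just after the first atom of $N$ that it contains. The control $H=(0,-\1_S)$ is in $\B$, and $M^H(T)-D^H(T)\ge(1-\gamma)\nu(S)-N(S)$. By \eqref{dual},
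\[
(1-\gamma)\,\E\int_SL_-\,d\nu\le\E[L(T)N(S)]=\E\int_S(L_-+\ell)\,d\nu .
\]
By the definition of $S$, this forces $\nu(S)=0$ a.s., hence $N(S)=0$ a.s. It remains to let $E_0$ increase to $E$.

\emph{Step 4.} Let $\sigma_0=0$, and let $\sigma_{k+1}$ be the first time after $\sigma_k$ at which $L\le L(\sigma_k)/2$, with $\inf\emptyset=\infty$. By Step 3, $L\ge((1-\gamma)/2)^k$ on $[0,\sigma_k\wedge T]$. By \eqref{half}, $\P(\sigma_k\le T)\le(1-p)^k$. Fix $k$ with $(1-p)^k\le\pi/2$. Then
\[
-\mathcal U(-\1_A)=\E[L(T)\1_A]\ge\frac\pi2\Big(\frac{1-\gamma}2\Big)^k=:2\eps(\pi).
\]
This gives the required $H$ at time $T$. Since $M^H$ is a martingale and $D^H$ is nondecreasing, conditioning gives the inequality for all $t$.
\end{proof}

The third inequality says that a process confined by its own $\Gamma^H$ has a small control. The terms involving $R$ and $O$ are needed only in Section 5.

\begin{lemma}\label{parab}
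There are $q\in(0,1)$ and $\mu,C>0$, depending only on $T$, $K$ and $\varphi$, with the following property. Let $H=(Z,U)$ be a control with $U$ locally bounded, and let
\[
X=X(0)+M^H+\int_0^\cdot b\,ds+R,
\]
where $R$ is adapted, continuous and of finite variation, $b$ is progressive, and $\int_0^tb^2ds\le K'\|H\|_t^2$ for all $t$. Let $\eta>0$ and $\sigma\in\T$. If $|X(0)|\le\eta$ and $|X|\le\eta+\Gamma^H$ on $[0,\sigma)$, then
\[
\E\|H\|_\sigma^q\le C\eta^q+C\eta^{q-2}\,\E\int_0^\sigma(X\,dR)^-+C\,\E\,O,
\]
where $O=|X(\sigma)|^qe^{\mu|X(\sigma)|/\eta}\,\1_{\{|X(\sigma)|>\eta+\Gamma^H(\sigma)\}}$.
\end{lemma}

\begin{proof}
Let $\mu=2\kappa^2+2$, $c_1=1+\cosh2\mu$ and $q=1/((1+\kappa^2)c_1)$. Put
\[
w(r)=c_1-\cosh\mu r,\qquad\chi(r)=qw(r)-rw'(r).
\]
Then $w''\le-4$ on $\R$. On $[-2,2]$ we have $w\ge1$ and $0<\chi\le qc_1+2\mu\cosh\mu r$, hence $w''+\kappa^2\chi\le1-2\mu\le-3$. Let $\eps_0=1/\max_{[-2,2]}\chi$, and define a continuous nondecreasing process $a\ge\eta$ by
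\[
a(t)^2=\eta^2+\kappa^2\|Z\|_t^2+\eps_0\|U\|_t^2+\Big(\int_0^t\!\!\int_E\varphi(e)|U(s,e)|\,d\nu\Big)^2.
\]
We have $\eta+\Gamma^H\le2a$ and $\|H\|_t\le Ca(t)$. By the Cauchy--Schwarz and Young inequalities, $a\dot a\le\frac{\kappa^2}2|Z(t)|^2+\eps_0|U(t)|^2+Ca^2$.

Apply It\^o's formula to $V=a^qw(r)$, where $r=X/a$. Before $\sigma$ we have $|r|\le2$, so $V\ge a^q$. There, the drift of $V$ apart from the term in $dR$ is at most
\[
a^{q-2}\Big(\tfrac12w''(r)|Z(t)|^2-2|U(t)|^2+\chi(r)\,a\dot a\Big)+a^{q-1}w'(r)\,b
\le a^{q-2}\Big(\frac{b^2}{K'}-|H(t)|^2\Big)+\beta V
\]
for a constant $\beta$. The weight $e^{-\beta t}a^{q-2}$ is positive and nonincreasing, so an integration by parts and the hypothesis on $b$ give
\[
\int_0^te^{-\beta s}a^{q-2}\big(b^2/K'-|H(s)|^2\big)\,ds\le0.
\]
Since $-C\le w'(r)/r\le0$ on $[-2,2]$, we also have $a^{q-1}w'(r)\,dR\le C\eta^{q-2}(X\,dR)^-$. Thus, on $[0,\sigma]$,
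\[
e^{-\beta t}V(t)\le c_1\eta^q+C\eta^{q-2}\int_0^t(X\,dR)^-+\text{a local martingale starting at }0.
\]
Finally $V\ge a^q-O$ on $[0,\sigma]$. Indeed, $|X|>2a$ is possible only at $\sigma$, on the event that defines $O$, and there $a^q\cosh(\mu X/a)\le|X|^qe^{\mu|X|/\eta}$. Localization and monotone convergence complete the proof.
\end{proof}

\section{Existence and comparison principle for BSDEs with jumps and delayed generator}

\subsection{Convergence of nearly minimal supersolutions}

Assume (A1)--(A2). In order to treat the equation and the stopping problem together, we let $\psi$ be either a bounded adapted rcll process, or the process equal to $-\infty$ on $[0,T)$ and to $\xi$ at $T$. We call the latter the \emph{terminal case}. A \emph{$\psi$-supersolution} is a pair $(y,H)\in\R\times\B$ with $Y^{y,H}\ge\psi$ on $[0,T]$. Let $y^*$ be the infimum of the initial values of $\psi$-supersolutions. In the terminal case $y^*=\cE^f(\xi)$.

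Put $C_0=T\|f(\cdot,0)\|_\infty+\|\psi(T)\|_\infty+\|\sup_t\psi^+(t)\|_\infty$. Then $(C_0,0)$ is a $\psi$-supersolution. By \eqref{lip}, any $\psi$-supersolution satisfies
\begin{equation}\label{lower}
-y-M^H(t)\le C_0+D^{-H}(t)
\end{equation}
at $t=T$. Lemma \ref{max}, applied to $-H\1_{(t,T]}$ with $x=-y-M^H(t)-C_0-D^{-H}(t)$ and $\zeta=0$, extends \eqref{lower} to all $t$. In particular $|y^*|\le C_0$.

\begin{lemma}\label{waste}
Let $\eta>0$, $\sigma\in\T$, $A\in\F_\sigma$, $H\in\B$ and $y<y^*+\eta\,\eps(\pi)$. If $Y^{y,H}\ge\psi+\eta$ on $[0,\sigma)$ and $Y^{y,H}\ge\psi+\eta\1_A$ on $[\sigma,T]$, then $\P(A)<\pi$.
\end{lemma}

\begin{proof}
Otherwise take the control $H'$ given by Lemma \ref{harnack}. By \eqref{pert},
\[
Y^{y-\eta\eps(\pi),\,H+\eta H'}(t)\ge Y^{y,H}(t)-\eta\,\P(A\mid\F_t)\ge\psi(t),
\]
which contradicts the definition of $y^*$.
\end{proof}

Consider two $\psi$-supersolutions $(y^1,H^1)$ and $(y^2,H^2)$, and let $\eta>0$. We write
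\[
Y^i=Y^{y^i,H^i},\quad\tau^i_\eta=\inf\{t:Y^i(t)\le\psi(t)+\eta\}\wedge T,\quad
H=(Z,U)=H^1-H^2,\quad X=y^1-y^2+M^H.
\]
Let $G\ge\eta+D^H$ be a continuous adapted process with $X(0)<G(0)$. To control the jumps of $X$ across $G$, set
\[
U^\uparrow=(X_-+U-G)^+,\qquad\Xi^\uparrow(t)=\int_0^t\!\!\int_EU^\uparrow d\nu .
\]
Up to and including the first time at which $X\ge G$, we have $0\le U^\uparrow\le U^+$, and the integral of $U^\uparrow$ against $N$ equals the bounded process $(X-G)^+$. Up to that time, $\Xi^\uparrow$ is therefore finite and continuous, and
\begin{equation}\label{over}
M^{(0,U^\uparrow)}=(X-G)^+-\Xi^\uparrow .
\end{equation}
Let $\sigma^\uparrow$ be the first time at which $X\ge G$ or $\Xi^\uparrow\ge\eta$, with $\inf\emptyset=\infty$.

\begin{lemma}\label{switch}
If $y^1<y^*+(1-\gamma)\eta\,\eps(\pi)$, then $\P(\sigma^\uparrow\le\tau^1_\eta)<\pi$.
\end{lemma}

\begin{proof}
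Put $\sigma=\sigma^\uparrow\wedge\tau^1_\eta$, $A=\{\sigma^\uparrow\le\tau^1_\eta\}$, $A_0=\{X(\sigma)\ge G(\sigma)\}$ and $\zeta=(X(\sigma)-G(\sigma))^+$. The control $\hat H=H^1-\1_{A_0}\1_{(\sigma,T]}H\in\B$ switches from $H^1$ to $H^2$ at time $\sigma$ on $A_0$. On $A_0$ and for $t\ge\sigma$, \eqref{pert} gives
\[
Y^{y^1,\hat H}(t)\ge Y^2(t)+X(\sigma)-D^H(\sigma)\ge\psi(t)+\eta+\zeta .
\]
Before $\sigma$, and at all times outside $A_0$, we have $Y^{y^1,\hat H}=Y^1$.

Let $J=(0,U^\uparrow\1_{(0,\sigma]})$. By \eqref{over}, $J\in\B$, and clearly $D^{-J}(t)\le\gamma\,\Xi^\uparrow(t\wedge\sigma)$. Hence
\[
Y^{y^1,\hat H-J}(t)\ge Y^{y^1,\hat H}(t)-\zeta\1_{\{t\ge\sigma\}}+(1-\gamma)\,\Xi^\uparrow(t\wedge\sigma).
\]
We have $\zeta=0$ outside $A_0$, and $\Xi^\uparrow(\sigma)=\eta$ on $A\setminus A_0$. So Lemma \ref{waste} applies to $(y^1,\hat H-J)$, with $(1-\gamma)\eta$ in place of $\eta$.
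\end{proof}

We measure distances between controls by the complete pathwise norm
\[
\dd_t(H)=\|Z\|_t+\inf\Big\{\|U'\|_t+\int_0^t\!\!\int_E|U''(s,e)|\,d\nu:\ U=U'+U''\Big\}.
\]
Since $\varphi\in L^2\cap L^\infty$, we have $\Gamma^H(t)\le C\dd_t(H)$. The integral $M^H$ is defined as soon as $\dd_T(H)<\infty$ a.s. If $\dd_T(H^n)\to0$ in probability, then $M^{H^n}\to0$ uniformly in probability. This is seen by separating the sets $\{|U^n(s,e)|\le1\}$ and $\{|U^n(s,e)|>1\}$.

\begin{lemma}\label{cauchy}
For every $\pi\in(0,1)$ there are $\eta\in(0,\pi)$ and $\eps>0$ such that, whenever $y^1,y^2<y^*+\eps$, the following hold simultaneously with probability at least $1-\pi$:
\begin{enumerate}
\item[(a)] $\dd_{\bar\tau}(H^1-H^2)+\sup_{t\le\bar\tau}|Y^1(t)-Y^2(t)|\le\pi$, where $\bar\tau=\tau^1_\eta\wedge\tau^2_\eta$;
\item[(b)] $Y^1(\tau^1_\eta)\le\psi(\tau^1_\eta)+\eta$;
\item[(c)] $y^1+M^{H^1}\le C_0+1+D^{H^1}$ on $[0,\tau^1_\eta]$.
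\end{enumerate}
\end{lemma}

\begin{proof}
For $\eta$ to be chosen, let $\eps=(1-\gamma)\eta\,\eps(\pi/5)$, so that $\eps<\eta$. If (b) fails, then $\tau^1_\eta=T$ by right continuity, and Lemma \ref{waste} with $\sigma=\tau^1_\eta$ shows that this failure has probability less than $\pi/5$. The same bound holds for (c), by Lemma \ref{switch} with $(C_0,0)$ as second supersolution and $G=1+D^{H^1}$.

For (a), take $G=\eta+\Gamma^H$, and define $U^\downarrow,\Xi^\downarrow,\sigma^\downarrow$ by exchanging the two supersolutions. Let $\sigma=\sigma^\uparrow\wedge\sigma^\downarrow\wedge\bar\tau$ and $\bar H=(Z,U-U^\uparrow+U^\downarrow)\1_{(0,\sigma]}$. By \eqref{over}, on the closed interval $[0,\sigma]$,
\[
\bar X:=X(0)+M^{\bar H}=\big((X\wedge G)\vee(-G)\big)+\Xi^\uparrow-\Xi^\downarrow .
\]
There $\Xi^\uparrow$ and $\Xi^\downarrow$ lie in $[0,\eta]$, so $|\bar X|\le(2+2\|\varphi\|_\infty)\eta+\Gamma^{\bar H}$. Lemma \ref{parab} gives $\E\|\bar H\|_\sigma^q\le C\eta^q$, with $C$ independent of the supersolutions. Moreover $\dd_\sigma(H)\le2\|\bar H\|_\sigma+2\eta$. We can thus choose $\eta$ so that
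\[
\P\big(\dd_\sigma(H)+\eta+2\Gamma^H(\sigma)>\pi\big)\le\pi/5 .
\]
By Lemma \ref{switch}, outside a set of probability $2\pi/5$ we have $\sigma^\uparrow\wedge\sigma^\downarrow>\bar\tau$. In that case $\sigma=\bar\tau$ and $|Y^1-Y^2|\le|X|+\Gamma^H\le\eta+2\Gamma^H$ on $[0,\bar\tau]$. This proves (a).
\end{proof}

\begin{proposition}\label{limit}
There are a tame control $H$ and stopping times $\tau_k\uparrow\tau^*$ in $\T$ such that $Y=Y^{y^*,H}$ satisfies, almost surely,
\[
Y(\tau_k)\to Y(\tau^*)\qquad\text{and}\qquad Y(\tau_k)-\psi(\tau_k)\to0 .
\]
In the terminal case $\tau_k=T$, and \eqref{conv} holds for every minimizing sequence.
\end{proposition}

\begin{proof}
Let $\eta_n$ and $\eps_n$ correspond to $\pi=2^{-n}$ in Lemma \ref{cauchy}. Choose $\psi$-supersolutions $(y_n,H^n)$ with $y_n\to y^*$ and $y_n,y_{n+1}<y^*+\eps_n$, and write $Y^n=Y^{y_n,H^n}$. By the Borel--Cantelli lemma, (a)--(c) hold for the pair $(n,n+1)$ for all $n\ge n_0(\omega)$. Let $\bar\tau_n$ be the corresponding time in (a), and put
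\[
\theta_n=\inf\{t:Y^n(t)\le\psi(t)+3\cdot2^{-n}\}\wedge T .
\]
Let $n\ge n_0$. If $\bar\tau_n<T$, then $Y^n(\bar\tau_n)\le\psi(\bar\tau_n)+2\cdot2^{-n}$ by (a). Hence $\theta_n\le\bar\tau_n$. By (a) again, $Y^{n+1}>\psi+2\cdot2^{-n}$ on $[0,\theta_n)$, so $\theta_n\le\theta_{n+1}$. The stopping times $\tau_k=\inf_{n\ge k}\theta_n$ increase to a limit $\tau^*$, and $\tau_k=\theta_k$ for $k\ge n_0$.

On each $[0,\tau_k]$ the increments in (a) are summable. So $Y^n$ converges uniformly there, and $H^n$ converges both in $\dd_{\tau_k}$ and almost everywhere. Let $H$ be the predictable limit on $\bigcup_k[0,\tau_k]$, and set $H=0$ elsewhere. Passing to the limit in (c) and \eqref{lower} gives
\begin{equation}\label{tame}
\pm M^H\le2C_0+1+D^{\pm H}\qquad\text{on each }[0,\tau_k].
\end{equation}
It follows that $|U(t,e)|\le C+2\Gamma^H(t)$ a.e. Thus $H\1_{[0,\tau_k]}$ is a control with locally bounded jump component. Lemma \ref{parab} with $\eta=2C_0+1$ yields $\E\|H\|_{\tau_k}^q\le C$ for all $k$. Hence $H$ is a control, $M^H(\cdot\wedge\tau_k)\to M^H$, and \eqref{tame} holds on $[0,T]$. In particular $Y(\tau_k)\to Y(\tau^*)$.

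On $[0,\tau_k]$ we have $Y=\lim_nY^n\ge\psi$. For $k\ge n_0$ we have $|Y-Y^k|\le2^{1-k}$ on $[0,\theta_k]$, and $Y^k(\theta_k)\le\psi(\theta_k)+3\cdot2^{-k}$; when $\theta_k=T$, the latter follows from (b). Thus $0\le Y(\tau_k)-\psi(\tau_k)\le5\cdot2^{-k}$.

In the terminal case all these stopping times equal $T$. Then (a) shows that every minimizing sequence has the same limit in probability.
\end{proof}

\subsection{Comparison principle and proof of Theorem \ref{main}}

Comparison can fail at positive times \cite{DI1}. Part (ii) below shows that, for bounded solutions, the defect is at most the distance between the two memories.

\begin{proposition}\label{comp}
Assume {\rm(A1)--(A2)}.
\begin{enumerate}
\item[(i)] Let $\tau\in\T$ and $\xi\in L^\infty(\F_\tau)$. If $H$ is tame and $Y^{y,H}(\tau)\le\xi$, then $y\le\cE^f_\tau(\xi)$.
\item[(ii)] Let $\sigma\le\tau$ belong to $\T$, and let $H^1,H^2$ be controls. Let $Y^1,Y^2$ be bounded adapted processes on $[\sigma,\tau]$ with $dY^i=-f(t,H^i_t)\,dt-dR^i+dM^{H^i}$, where $R^i$ is continuous and of finite variation. Denote the differences by $Y,H,R$. If $R(t)-R(\sigma)\le\eps$ on $[\sigma,\tau]$ for a constant $\eps$, then for all $\lambda>0$,
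\[
Y(\sigma)\le\eps+D^H(\sigma)+\lambda^{-1}\big(c_0+\log\E[e^{\lambda Y(\tau)}\mid\F_\sigma]\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Multiplying $f$ and $H$ by $\1_{[0,\tau]}$, we may take $\tau=T$. Let $(y',H')$ be a supersolution. Since $H'\in\B$, we have $M^{H-H'}\le C+D^{H-H'}$. By \eqref{lip}, $y-y'+M^{H-H'}(T)\le D^{H-H'}(T)$. Lemma \ref{max} gives $y\le y'$.

(ii) Put $H'=H\1_{(\sigma,T]}$. By \eqref{lip}, for $t\in[\sigma,\tau]$,
\[
Y(\sigma)-\eps-D^H(\sigma)+M^{H'}(t)\le Y(t)+D^{H'}(t).
\]
Since $Y$ is bounded, Lemma \ref{max} applies.
\end{proof}

Under (A2)--(A3) there is a constant $C_1$ such that every control satisfies, a.e.,
\begin{equation}\label{growth}
-\bar f(-H(t))\le f(t,H_t)\le\bar f(H(t)),\qquad\bar f(z,u)=C_1(1+|z|)+g(u).
\end{equation}
We shall combine this with the \emph{classical comparison theorem} \cite{Ro,QS1}, in the following form. Let $f_0(t,y,z,u)$ be an undelayed Lipschitz generator with $f_0(t,y,z,u)-f_0(t,y,z,u')\le g(u-u')$, and let $Y^0$ be a square integrable solution of the corresponding BSDE. Let $(Y,H)$ be a square integrable solution of a BSDE whose driver is a square integrable process at most $f_0(t,Y(t),H(t))$, and whose terminal value is at most that of $Y^0$. Then $Y\le Y^0$. The same holds with the three inequalities reversed.

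\begin{proof}[Proof of Theorem \ref{main}]
Part (i) follows from Proposition \ref{limit} in the terminal case and from Proposition \ref{comp}(i).

Let $(Y,H)$ be any tame solution. Fix $t$ and write $H=H'+H''$, with $H'=H\1_{[0,t]}$. Tameness gives $\pm M^{H''}\le x'+D^{\pm H''}$ for some $\F_t$-measurable $x'$. By \eqref{lip},
\[
\pm\big(Y(0)+M^H(t)+M^{H''}(T)-\xi-F^{H'}(T)\big)\le D^{\pm H''}(T).
\]
Lemma \ref{max} thus gives, for $\F_t$-measurable $a$ and $b$, the implication
\begin{equation}\label{mp}
|\xi+F^{H'}(T)-a|\le b\ \text{ a.s.}\quad\Longrightarrow\quad|Y(0)+M^H(t)-a|\le b\ \text{ a.s.}
\end{equation}

(ii) Taking $a=0$ in \eqref{mp}, we get $|M^H(t)|\le C+c\|H\|_t$ for all $t$. If $\sigma\in\T$ and $\|H\|_\sigma$ is bounded, the It\^o isometry gives $(\E\|H\|_\sigma^2)^{1/2}\le C/(1-c)$. Let $\sigma$ increase to $T$.

(iii) By (A3), $f(s,H'_s)$ is bounded for $s>t$. So \eqref{mp} with $a=F^H(t)$ shows that every tame solution is bounded. A bounded solution is square integrable, by \eqref{growth} and It\^o's formula for $Y^2$. Conversely, a square integrable solution satisfies $|Y|\le\|\xi\|_\infty+C_1T$, by \eqref{growth} and the classical comparison theorem.

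It remains to consider the difference $(Y,H)$ of two bounded solutions. Proposition \ref{comp}(ii), with $\tau=T$ and $\lambda\to\infty$, gives $|Y|\le\Gamma^H$ on $[0,T]$. By \eqref{lip2}, Lemma \ref{parab} applies to $Y$ for every $\eta>0$ and gives $\E\|H\|_T^q\le C\eta^q$. Hence $H=0$ and $Y=0$.
\end{proof}

\begin{remark}\label{only}
The existence of the principal solution, and its boundedness under (A3), use (A2) only through \eqref{lip}.
\end{remark}

\subsection{The limits of uniqueness}

In this subsection $m=0$, $\alpha$ is uniform, and $|\cdot|_2$ is the norm of $L^2([-T,0],dv;\R^d)$. We first show that (A3) cannot be dropped from Theorem \ref{main}(iii).

\begin{example}\label{ex}
Let $d=1$ and split $[0,T/2)$ into consecutive intervals $J_1,J_1',J_2,J_2',\dots$ Let $n_k$ equal $|J_k|^{-1/2}$ on $J_k$ until $\int n_k\,dW$ reaches $\pm1$, and $0$ otherwise. The variables $\beta_k=\int_0^Tn_k\,dW$ are independent, centered and bounded by $1$, with a common variance $v>0$. Let $\mathsf k$ be the first $k$ for which the increment of $W$ over $J_k'$ is positive. Define
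\[
\ell=\sum_k2^{-k}n_k\1_{\{\mathsf k\ge k\}},\qquad
\xi=\int_0^T\ell\,dW=\sum_{k\le\mathsf k}2^{-k}\beta_k,\qquad
\theta=\frac8v\sum_kn_k\,\beta_{k+1}\1_{\{\mathsf k=k+1\}} .
\]
Then $|\xi|\le1$, the path $\theta$ is $\F_{T/2}$-measurable, and $\|\theta\|_T\le8/v$. For $t\in J_k$ we have $\P(\mathsf k=k+1\mid\F_t)=\frac14\1_{\{\mathsf k\ge k\}}$. By independence,
\[
\E[\theta(t)\mid\F_t]=0,\qquad\E[\xi\,\theta(t)\mid\F_t]=\ell(t).
\]
The linear generator $f(t,z)=\frac2T\1_{\{t>T/2\}}\int_0^{T/2}\theta(s)z(s-t)\,ds$ satisfies (A1)--(A2), and $F^Z(T)=\int_0^T\theta Z\,ds$. The two identities above give
\[
\E\big[(1\pm\xi)\,Y^{y,Z}(T)\big]=y\qquad\text{whenever }\E\|Z\|_T^2<\infty .
\]
A square integrable solution with terminal value $\xi$ would have $y=\E\xi^2=-\E\xi^2$, so there is none. Since $1\pm\xi\ge0$, the same identity gives $\cE^f(\pm\xi)\ge\E\xi^2>0$. By linearity, the negative of the principal solution for $-\xi$ is a second tame solution for $\xi$, with a negative initial value.
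\end{example}

For bounded generators a restriction on the constants does appear, but only beyond the Lipschitz class. Fix a concave nondecreasing function $\Phi$ on $\R_+$ with $\Phi(0)=0$ and $\Phi(r)=r\sqrt{2\log\log(1/r)}$ for small $r>0$. For $c>0$, let $\mathcal G_c$ be the class of bounded generators such that
\[
|f(t,z)-f(t,z')|\le c\,\Phi(|z-z'|_2).
\]

\begin{theorem}\label{lil}
Let $m=0$. Equation \eqref{bsde} has exactly one square integrable solution for every $f\in\mathcal G_c$ and every bounded $\xi$ if and only if $cT\le1$.
\end{theorem}

\begin{proof}
Let $cT\le1$ and $f\in\mathcal G_c$. Consider two square integrable solutions with terminal value $\xi$, for two generators at uniform distance at most $\eps\ge0$ from $f$. Let $y$ and $Z$ be the differences of their initial values and controls. The martingale $X=y+M^Z$ is bounded, and $|X(T)|\le2T\eps+\Phi(\|Z\|_T)$. The function $\Phi$ is subadditive, and for every $\eps'>0$ there is $\kappa'$ with $\Phi(r)\le\eps'+\kappa'r$. Apply Lemma \ref{max}, with $\kappa'$ in place of $\kappa$, to $\pm Z\1_{(t,T]}$, and let $\eps'\to0$. We obtain $|X(t)|\le2T\eps+\Phi(\|Z\|_t)$ for all $t$, and in particular $|y|\le2T\eps$.

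By the Dambis--Dubins--Schwarz theorem, $M^Z(t)=B(\|Z\|_t^2)$ for a Brownian motion $B$. Therefore
\[
\|Z\|_T^2\le S_\eps:=\inf\{s>0:|B(s)|>4T\eps+\Phi(\sqrt s)\}.
\]
By Kolmogorov's test \cite[\S1.8]{IM}, almost surely $|B(s)|>\sqrt{2s\log\log(1/s)}\ge\Phi(\sqrt s)$ for arbitrarily small $s$. Thus $S_0=0$, which proves uniqueness. Also $S_\eps$, whose law does not depend on $Z$, tends to $0$ as $\eps\to0$.

The bounded Lipschitz generators $f_n(t,z)=\inf_{z'}\{f(t,z')+n|z-z'|_2\}$, where $z'$ runs over a countable dense set, converge uniformly to $f$. Theorem \ref{main} provides solutions $(Y^n,Z^n)$. By the estimates above, $Y^n(0)$ converges and $Z^n$ is Cauchy in probability for $\|\cdot\|_T$. The limit solves \eqref{bsde}. It is square integrable by Fatou's lemma, since the martingales $M^{Z^n}$ are uniformly bounded.

Now let $cT>1$, and choose $t_0\in(0,T)$ with $c'=c(T-t_0)>1$. Let $Z^0(t)=(t_0-t)^{-1/2}(1,0,\dots,0)$ on $[0,t_0)$. Let $\tau$ be the infimum of the $t>0$ at which $|M^{Z^0}(t)|\ge c'\Phi(\|Z^0\|_t)$ or $\|Z^0\|_t=1$. By the law of the iterated logarithm, $0<\tau<t_0$ a.s. Put $Z=Z^0\1_{[0,\tau]}$ and $\zeta=M^Z(T)$, so that $|\zeta|\le c'\Phi(\|Z\|_T)\le c'\Phi(1)$. The generator
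\[
f(t,z)=\1_{\{t>t_0\}}\frac{\operatorname{sgn}\zeta}{T-t_0}\min\big(|\zeta|,\,c'\Phi(|z|_2)\big)
\]
belongs to $\mathcal G_c$, with $F^0(T)=0$ and $F^Z(T)=\zeta$. Hence the controls $0$ and $Z$ give two square integrable solutions for $\xi=0$.
\end{proof}

\section{Reflected BSDEs with jumps and delayed generator}

A process $\psi$ is \emph{left upper semicontinuous along stopping times} (l.u.s.c.) if $\psi(\tau)\ge\limsup_n\psi(\tau_n)$ a.s.\ whenever $\tau_n\uparrow\tau$ in $\T$.

\begin{theorem}\label{refl}
Assume {\rm(A2)--(A3)}, with arbitrary $T$, $K$ and $\alpha$. Let $\psi$ be bounded, adapted, rcll and l.u.s.c. There is a unique triple $(Y,H,R)$, with $Y$ adapted and rcll, $\E\|H\|_T^2<\infty$, and $R$ adapted, continuous, nondecreasing and null at $0$, such that
\begin{equation}\label{rbsde}
dY=-f(t,H_t)\,dt-dR+dM^H,\quad Y(T)=\psi(T),\quad Y\ge\psi,\quad\int_0^T(Y-\psi)\,dR=0 .
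\end{equation}
Moreover $Y$ is bounded.
\end{theorem}

\begin{proof}
\emph{Step 1: penalized equations.} For $n\ge1$ we construct a bounded solution of
\begin{equation}\label{pen}
dY^n=-\Big(f(t,H^n_t)+n(\psi-Y^n)^+-\tfrac1n(\psi-Y^n)^-\Big)dt+dM^{H^n},\qquad Y^n(T)=\psi(T).
\end{equation}
To remove the dependence on $Y^n$, we use the known link between penalization and stopping at Poisson times, see \cite{Li}. Enlarge the space by an independent Poisson process of rate $n$, viewed as a new atom of $m$ with mass $n$, and let $\zeta$ be its first jump time. Write the controls on the new space as $(H,V)$, where $V$ is the component at the new atom. Consider the terminal value $\psi(\zeta\wedge T)$ and the generator
\[
\1_{\{t\le\zeta\}}\big(f(t,H_t)+(n-\tfrac1n)V(t)^-\big).
\]
This generator satisfies (A3). It also satisfies \eqref{lip}, with $\varphi=1$ at the new atom and $\max(\gamma,1-n^{-2})$ in place of $\gamma$. By Remark \ref{only} there is a bounded solution $(\tilde Y,H,V)$.

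After $\zeta$, the process $\tilde Y$ is a bounded martingale. So $\tilde Y(\zeta)=\psi(\zeta)=\psi(\zeta-)$ a.s.\ on $\{\zeta\le T\}$. The jump of $\tilde Y$ at $\zeta$ is $V(\zeta)$, and the compensation formula gives $V=\psi_--\tilde Y_-$ a.e.\ on $[0,\zeta\wedge T]$. On this interval $(H,V)$ agrees with a process that is predictable for the original filtration \cite[Ch.~IV]{Je}. On $\{\zeta>T\}$, the new stochastic integral equals $-n\int V\,dt$, and $(n-\frac1n)V^-+nV=nV^+-\frac1nV^-$. So on this event $\tilde Y$ coincides with a process adapted to the original filtration, which is bounded and satisfies \eqref{pen} there. The event is independent of $\F_T$ and has positive probability. Hence these properties hold almost surely.

\emph{Step 2: bounds.} By \eqref{growth} and It\^o's formula, each $H^n$ is square integrable. The classical comparison theorem gives $Y^n\le\|\psi\|_\infty+C_1T$. It then gives $Y^n\ge P^n$, where $P^n$ solves the undelayed BSDE with terminal value $\psi(T)$ and generator $-\bar f(-z,-u)-C+n(\psi(t)-y)^+$, for a suitable $C$ independent of $n$. By the same theorem, $P^n$ increases with $n$ and is bounded below. Put $R^n=\int_0^\cdot n(\psi-Y^n)^+dt$. Equation \eqref{pen} and It\^o's formula for $(Y^n)^2$ give
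\[
\E R^n(T)\le C+C\,\E\|H^n\|_T,\qquad\E\|H^n\|_T^2\le C+C\,\E\|H^n\|_T+C\,\E R^n(T).
\]
Using \eqref{pen} once more, we get $\sup_n\E[\|H^n\|_T^2+R^n(T)^2]<\infty$. The same argument bounds the controls $\hat H^n$ of $P^n$.

\emph{Step 3: the constraint.} For $\tau\in\T$, the inequality $(\psi-y)^+\ge\psi-y$ gives
\[
P^n(\tau)\ge\E\Big[e^{-n(T-\tau)}\psi(T)+\int_\tau^Te^{-n(s-\tau)}\big(n\psi(s)-\bar f(-\hat H^n(s))-C\big)ds\Bigm|\F_\tau\Big].
\]
The right side tends to $\psi(\tau)$ in $L^1$. By the section theorem, $P=\lim_nP^n\ge\psi$. Since $P^n$ has no predictable jumps, its predictable projection ${}^pP^n$ equals $P^n_-$. Hence $P^n_-\uparrow{}^pP\ge{}^p\psi\ge\psi_-$, the last inequality because $\psi$ is l.u.s.c. Thus $(\psi-P^n)^+$ and its left limits decrease to $0$. By Dini's lemma for rcll functions, the uniformly bounded variables $\Delta_n=\sup_t(\psi(t)-P^n(t))^+$ decrease to $0$ a.s. Note that $Y^k\ge\psi-\Delta_n$ for all $k\ge n$.

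\emph{Step 4: convergence.} For $k\ge n$ put $X=Y^n-Y^k$ and $H=H^n-H^k$. Fix $t$, and let $\tau$ be the first time in $[t,T]$ at which $Y^n\le\psi$. Then $R^n$ is constant on $[t,\tau]$, and $X(\tau)\le\Delta_n$. Proposition \ref{comp}(ii) and the symmetric argument give, for all $t$,
\[
|X(t)|\le C/n+\Gamma^H(t)+\lambda^{-1}\big(c_0+\log\E[e^{\lambda\Delta_n}\mid\F_t]\big).
\]
Fix $\eta>0$ and take $\lambda=2c_0/\eta$. By Doob's inequality, the probability that $|X|$ ever reaches $\eta+\Gamma^H$ tends to $0$ as $n\to\infty$, uniformly in $k$. Also $|X(0)|\le\eta$ for large $n$.

Apply Lemma \ref{parab} with $\sigma$ the first such time, or $T$ if there is none. Since $X$ is uniformly bounded, $\E\,O\to0$. The integral of the finite variation term in that lemma is at most
\[
\int_0^TX^+dR^n+\int_0^TX^-dR^k+C/n\le\Delta_n\big(R^n(T)+R^k(T)\big)+C/n,
\]
which tends to $0$ in $L^1$. Therefore $\limsup_n\sup_{k\ge n}\E\|H^n-H^k\|_T^q\le C\eta^q$ for every $\eta$.

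It follows that $H^n$ converges in probability for $\|\cdot\|_T$, and that $Y^n$ and then $R^n$ converge uniformly in probability. The limit $(Y,H,R)$ satisfies the first three conditions of \eqref{rbsde}, $Y$ is bounded, and $H$ is square integrable by Fatou's lemma. Along an a.s.\ convergent subsequence, since $Y-\psi$ is rcll,
\[
0\le\int_0^T(Y-\psi)\,dR=\lim_n\int_0^T(Y-\psi)\,dR^n\le\lim_n\sup_t|Y(t)-Y^n(t)|\,R^n(T)=0 .
\]

\emph{Step 5: uniqueness.} For any solution of \eqref{rbsde}, $R$ is constant between $t$ and the next time at which $Y=\psi$. So \eqref{growth} and the classical comparison theorem give $\psi\le Y\le\|\psi\|_\infty+C_1T$. For two solutions, Step 4 applies with $\Delta_n$ and $C/n$ replaced by $0$, and shows that they coincide.
\end{proof}

\section{Robust optimal stopping for risk measures with delay}

Let $\psi$ be a bounded adapted rcll process and $\mathcal A$ a compact metric space. Let $(f^a)_{a\in\mathcal A}$ be generators that are continuous in $a$ and satisfy (A1)--(A2), with the same $\alpha,K,\gamma,\varphi$ and a common bound in (A1). A \emph{scenario} is a progressive $\mathcal A$-valued process $\delta$, and $f^\delta(t,h)=f^{\delta(t)}(t,h)$. The generators $f^\delta$ and $f=\min_af^a$ satisfy (A1)--(A2). By the measurable selection theorem, for every control $H$ there is a scenario $\delta$ such that
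\begin{equation}\label{sel}
f^\delta(t,H_t)=f(t,H_t)\qquad dt\otimes d\P\text{-a.e.}
\end{equation}
The risk of stopping at $\tau$ in the scenario $\delta$ is $\rho^{\delta,\tau}=-\cE^{f^\delta}_\tau(\psi(\tau))$. Let $y^*$ and $\tau^*$ be associated with $f$ and $\psi$ as in Section 4.1.

\begin{theorem}\label{game}
Under these assumptions, for arbitrary $T$, $K$ and $\alpha$,
\[
\inf_{\tau\in\T}\sup_\delta\rho^{\delta,\tau}=\sup_\delta\inf_{\tau\in\T}\rho^{\delta,\tau}=-y^* .
\]
If $\psi$ is l.u.s.c., the infimum on the left is attained at $\tau^*$.
\end{theorem}

\begin{proof}
Let $(y,H)$ be a $\psi$-supersolution for $f$, and choose $\delta$ by \eqref{sel}. For each $\tau\in\T$, the pair $(y,H\1_{[0,\tau]})$ is a supersolution for the generator $f^\delta\1_{[0,\tau]}$ and the terminal value $\psi(\tau)$. Hence $\inf_\tau\rho^{\delta,\tau}\ge-y$, and so $\sup_\delta\inf_\tau\rho^{\delta,\tau}\ge-y^*$.

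Conversely, let $Y=Y^{y^*,H}$ be given by Proposition \ref{limit}, and let $\eps>0$. Almost surely, $Y\le\psi+\eps$ at some time in $[0,T]$. Let $\tau^\eps$ be the first such time. By Proposition \ref{comp}(i) and the inequality $f\le f^\delta$,
\[
y^*-\eps\le\cE^f_{\tau^\eps}(\psi(\tau^\eps))\le-\rho^{\delta,\tau^\eps}\qquad\text{for every }\delta .
\]
Thus $\inf_\tau\sup_\delta\rho^{\delta,\tau}\le-y^*$. Since $\sup\inf\le\inf\sup$, both equalities follow. If $\psi$ is l.u.s.c., then $Y(\tau^*)=\lim_k\psi(\tau_k)\le\psi(\tau^*)$, and the last display holds with $\tau^*$ and $\eps=0$.
\end{proof}

Assume now, in addition, that (A3) holds uniformly in $a$ and that $\psi$ is l.u.s.c. Let $(Y,H,R)$ solve \eqref{rbsde} for $f=\min_af^a$, and let $\delta^*$ satisfy \eqref{sel} for this $H$. For $\sigma\in\T$ put
\[
\tau^*_\sigma=\inf\{t\ge\sigma:Y(t)=\psi(t)\}.
\]
An agent who reconsiders the problem at time $\sigma$ carries the memory $H\1_{[0,\sigma]}$. For a stopping time $\tau\ge\sigma$ and a scenario $\delta$, consider therefore the equation with terminal value $\psi(\tau)$ and generator
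\[
H'\longmapsto\1_{(\sigma,\tau]}(t)\,f^\delta\big(t,(H\1_{[0,\sigma]}+H'\1_{(\sigma,T]})_t\big).
\]
This generator satisfies (A2)--(A3). Let $X^{\delta,\tau}$ be the first component of the unique bounded solution, and put $\rho^{\delta,\tau}(\sigma)=-X^{\delta,\tau}(\sigma)$. For $\sigma=0$ this is $\rho^{\delta,\tau}$.

\begin{theorem}\label{saddle}
Under these additional assumptions, for all $\sigma\le\tau$ in $\T$ and every scenario $\delta$,
\[
\rho^{\delta,\tau^*_\sigma}(\sigma)\le-Y(\sigma)\le\rho^{\delta^*,\tau}(\sigma)\qquad\text{a.s.}
\]
Thus $(\tau^*_\sigma,\delta^*)$ is a saddle point of the game at time $\sigma$, with value $-Y(\sigma)$. In particular $Y(0)=y^*$.
\end{theorem}

\begin{proof}
On $[\sigma,\tau]$, the process $X^{\delta,\tau}$ follows the equation with generator $f^\delta$, for a control that equals $H$ on $[0,\sigma]$, and $X^{\delta,\tau}(\tau)=\psi(\tau)$. We apply Proposition \ref{comp}(ii) twice, with $\eps=0$ and $\lambda\to\infty$. The memory term vanishes, because the controls agree up to $\sigma$.

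For the generator $f^{\delta^*}$, the process $Y$ carries the nondecreasing term $R$, and $Y(\tau)\ge\psi(\tau)$. Hence $X^{\delta^*,\tau}(\sigma)\le Y(\sigma)$.

For the generator $f^\delta$, the process $Y$ carries the term $R+\int_0^\cdot(f-f^\delta)(s,H_s)\,ds$, which is nonincreasing on $[\sigma,\tau^*_\sigma]$, and $Y(\tau^*_\sigma)=\psi(\tau^*_\sigma)$. Hence $Y(\sigma)\le X^{\delta,\tau^*_\sigma}(\sigma)$.
\end{proof}

\begin{remark}
Without (A3) we have obtained the value of the game and, for l.u.s.c.\ obstacles, an optimal stopping time. We do not claim a worst-case scenario, or a solution of \eqref{rbsde} on the whole of $[0,T]$, in that generality. Unbounded data, systems and the endpoint $\gamma=1$ are not covered by our proofs.
\end{remark}

\end{document}
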